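# Bounding the Error of Support Cluster Machines Using a Single Slope

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the approximation theorem of Yuan, Li and Zhang for Support Cluster Machines (SCMs). When the samples of a Support Vector Machine (SVM) are replaced by cluster representatives, the theorem bounds both the displacement of the dual solution and the loss in the dual objective. The original proof has a separate argument for each bound. We derive both, with the same hypotheses and constants, from one line of inequalities. Along the segment joining the two solutions the objective is a parabola, and its final slope dominates both its second derivative and its total rise. We also give self-contained proofs of the three companion theorems, one of which repairs a step of the original argument.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization, *Quadratic programming methods*

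**General Terms:** Theory

**Keywords:** Support Vector Machines, Clustering, Kernel Perturbation, Stability

## 1. INTRODUCTION

In the setting of training SVMs on clustered data, we ask how little is needed to prove that the reduced problem approximates the original one.

### 1.1 Motivation

Yuan, Li and Zhang [9] speed up SVM training by keeping one representative of each cluster. The main theorem of their analysis, Theorem 3 of [9], bounds the resulting error by the perturbation of the kernel matrix. Their Theorem 2 prepares the comparison, and their Theorems 4 and 5 explain how to make the perturbation small.

Their proof of the main theorem is elementary, but it does the work twice. It compares gradients to bound the displacement, and then starts again with function values to bound the loss. We show that the second argument can be dropped and the first shortened.

### 1.2 Our Results

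1. We prove the main theorem at full strength (Theorem 2 below) by estimating one derivative of a quadratic in one variable. The whole proof is Appendix B, which uses no other result of this or any other paper.
2. We read sharper bounds off the same estimate and show that two of them are attained.
3. We reprove the companion theorems, so that the passage from SCMs to SVMs is complete without [9].

The tools are classical and are credited in Section 3. What we claim is a more economical proof, not a new principle of perturbation theory.

### 1.3 Organization

Section 2 fixes the notation and Section 3 reviews earlier proofs. Section 4 explains the idea and states the theorems. Section 5 tests the bounds on examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. PRELIMINARIES

### 2.1 Support Vector Machines

Let $\mathbf x_1,\dots,\mathbf x_n$ be samples with labels $y_i\in\{1,-1\}$, and let $\Phi$ map them into a real Hilbert space $\mathcal H$. Put $K_{ij}=\langle\Phi(\mathbf x_i),\Phi(\mathbf x_j)\rangle$ and $Q_{ij}=y_iy_jK_{ij}$. With $C>0$ and $\mathbf e$ the all-ones vector, the dual SVM problem is

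$$\min_{\alpha\in F}\ G(\alpha)=\tfrac12\alpha^T\mathbf Q\alpha-\mathbf e^T\alpha,\qquad F=\{\alpha\in[0,C]^n:\ \mathbf y^T\alpha=0\}.\tag{1}$$

The support vectors of a solution correspond to its nonzero entries. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

### 2.2 Support Cluster Machines

Partition the indices into nonempty clusters $\pi_1,\dots,\pi_k$, where all members of $\pi_c$ share a label $y_{\pi c}$. Give each cluster an arbitrary representative $\mathbf z_c\in\mathcal H$, written $\Phi(\mathbf u_c)$ in [9]. With $(Q_\pi)_{hl}=y_{\pi h}y_{\pi l}\langle\mathbf z_h,\mathbf z_l\rangle$, the SCM problem is

$$\min_{\beta\in F_\pi}\ G_\pi(\beta)=\tfrac12\beta^T\mathbf Q_\pi\beta-\mathbf e^T\beta,\qquad F_\pi=\{\beta\in\mathbb R^k:\ 0\le\beta_c\le|\pi_c|C,\ \mathbf y_\pi^T\beta=0\}.\tag{2}$$

The duplicate SVM keeps all $n$ variables. For $i\in\pi_h$ and $j\in\pi_l$, put $\tilde K_{ij}=\langle\mathbf z_h,\mathbf z_l\rangle$ and $\tilde Q_{ij}=y_iy_j\tilde K_{ij}$. The problem is

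$$\min_{\alpha\in F}\ \tilde G(\alpha)=\tfrac12\alpha^T\tilde{\mathbf Q}\alpha-\mathbf e^T\alpha.\tag{3}$$

The size of the perturbation is $\varepsilon=\|\mathbf Q-\tilde{\mathbf Q}\|=\|\mathbf K-\tilde{\mathbf K}\|$. The centroids and the kernel $k$-means objective are

$$\mathbf m_c=\frac1{|\pi_c|}\sum_{i\in\pi_c}\Phi(\mathbf x_i),\qquad J=\sum_{c=1}^k\sum_{i\in\pi_c}\|\Phi(\mathbf x_i)-\mathbf m_c\|^2.$$

## 3. THE EFFECTS OF KERNEL PERTURBATION ON SVMS

### 3.1 Comparing Gradients

The classical way to bound the displacement of a minimizer is to add the first-order optimality conditions of the two problems. Daniel [2] established stability for definite quadratic programs, and Yuan *et al.* [9] allow $\tilde{\mathbf Q}$ to be singular. Govender and Sinayskiy [5] recently used these conditions for regularized SVM duals. Our displacement bound rests on the same two conditions.

Two other ideas are close to ours. Bounding suboptimality by a directional derivative is the idea behind the Frank–Wolfe gap (see [7]). McMahan [8, Lemma 7] controls both displacement and loss by a subgradient of the perturbation at one minimizer, and our bounds (4) have the form of his. His lemma is stated for a convex perturbation, which $G-\tilde G$ need not be, and we do not invoke it.

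### 3.2 Comparing Values

To bound the loss, [9] compares the values of $\tilde G$ at the two solutions and then estimates $G-\tilde G$ at each of them. Hsieh *et al.* [6, Theorem 1] do the same for block-diagonal kernels, as do Do and Nguyen [3, Theorem 3] for low-rank kernels. These two papers then deduce a displacement bound by quadratic growth. That route needs only one argument, but its displacement bound scales with the square root of the perturbation. It does not give the linear bound of [9].

## 4. OVERALL APPROACH

Walk along the segment from the solution of (1) to a solution of (3). The function $G$ traces a convex parabola that starts with nonnegative slope. Its final slope is therefore at least its second derivative, which measures the displacement, and at least its total rise, which is the loss. The final slope of $\tilde G$ is nonpositive, so the final slope of $G$ is at most that of the perturbation $G-\tilde G$. This one number is all we have to estimate.

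### 4.1 Theoretical Analysis

We first record why (3) can stand in for (2). Let $(\mathbf S\alpha)_c=\sum_{i\in\pi_c}\alpha_i$.

**THEOREM 1** ([9, Theorem 2]). *Problems (2) and (3) have the same optimal value. A vector $\alpha\in F$ solves (3) if and only if $\mathbf S\alpha$ solves (2).*

Appendix A contains the proof. Problems (1) and (3) share a feasible set, and the main theorem compares them.

**THEOREM 2** (Main theorem; [9, Theorem 3]). *Let $\mathbf Q$ have least eigenvalue $\lambda>0$. Let $\alpha^*$ solve (1) and let $\tilde\alpha^*$ be any solution of (3), with $m$ and $\tilde m$ nonzero entries respectively. Then*

$$\|\tilde\alpha^*-\alpha^*\|\le\frac{\tilde mC\varepsilon}{\lambda},\qquad G(\tilde\alpha^*)-G(\alpha^*)\le\frac{(m^2+\tilde m^2)C^2\varepsilon}{2}.$$

Appendix B contains the proof. Its last steps give something away, which the next statement keeps.

**COROLLARY 1.** *Under the same hypotheses,*

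$$\|\tilde\alpha^*-\alpha^*\|\le\frac{\sqrt{\tilde m}\,C\varepsilon}{\lambda},\qquad G(\tilde\alpha^*)-G(\alpha^*)\le\frac{\tilde mC^2\varepsilon^2}{2\lambda}.\tag{4}$$

*Put $\mathbf w(\alpha)=\sum_i\alpha_iy_i\Phi(\mathbf x_i)$. Then, even if $\mathbf Q$ is singular,*

$$\max\big\{\|\mathbf w(\tilde\alpha^*)-\mathbf w(\alpha^*)\|^2,\ G(\tilde\alpha^*)-G(\alpha^*)\big\}\le(m+\tilde m)C^2\varepsilon.\tag{5}$$

This is derived in Appendix C. Since all the bounds increase with $\varepsilon$, the next question is which representatives minimize it.

**THEOREM 3** ([9, Theorem 4]). *For a fixed partition, the choice $\mathbf z_c=\mathbf m_c$ minimizes $\varepsilon$.*

The argument in [9] treats $\varepsilon^2$ as a convex function of the representatives, so that a zero gradient would suffice. This convexity fails. For the single sample $\Phi(\mathbf x_1)=1\in\mathbb R$ we have $\varepsilon^2=(1-z^2)^2$, which has a local maximum at $z=0$. The statement is nevertheless true, and Appendix D obtains it from the Pythagorean theorem.

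It remains to choose the partition. Let $\mathbf P$ be the matrix that averages the entries of a vector within each cluster. It is an orthogonal projection of rank $k$. With centroids as representatives, Appendix D also shows that

$$\varepsilon^2=\|\mathbf K\|^2-\|\mathbf{PKP}\|^2,\qquad J=\operatorname{tr}\mathbf K-\operatorname{tr}(\mathbf{PK}).\tag{6}$$

The relaxation used in [9] amounts to letting $\mathbf P$ be any orthogonal projection of rank $k$.

**THEOREM 4** ([9, Theorem 5]). *Over orthogonal projections of rank $k$, the two expressions in (6) have the same minimizers.*

Appendix E contains the proof, which covers repeated eigenvalues.

### 4.2 What Is Saved

Table 1 compares our proof with the original, which is the shortest earlier proof of both inequalities that we know.

**Table 1: The two proofs of the main theorem.**

| | Proof in [9] | This paper |
|---|---|---|
| Separate arguments | 2 | 1 |
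| Uses of the optimality of $\tilde\alpha^*$ | 2 | 1 |
| Expressions in $\mathbf Q-\tilde{\mathbf Q}$ to estimate | 3 | 1 |
| Passage from a quadratic form in $\tilde{\mathbf Q}$ to one in $\mathbf Q$ | yes | no |

In exchange we use one small observation: no feasible vector has exactly one nonzero entry.

## 5. EXAMPLES

### 5.1 A Case of Equality

Take $n$ even, equally many labels of each sign, $C=1$, and

$$\mathbf Q=2\mathbf I,\qquad\tilde{\mathbf Q}=2\mathbf I-\mathbf e\mathbf e^T/n.$$

These matrices arise from the linear kernel and singleton clusters, with $y_i\mathbf x_i$ and $y_i\mathbf z_i$ the $i$th columns of $\mathbf Q^{1/2}$ and $\tilde{\mathbf Q}^{1/2}$. The unconstrained minimizers $\alpha^*=\mathbf e/2$ and $\tilde\alpha^*=\mathbf e$ are feasible. We have $\lambda=2$, $\varepsilon=1$ and $\tilde m=n$. The displacement is $\sqrt n/2$ and the loss is $n/4$, so both bounds in (4) are equalities.

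### 5.2 The Effects of Coarse Clustering

Suppose that $\lambda>0$, both labels occur, and $k\le3n/4$. Since $\tilde{\mathbf Q}=\mathbf S^T\mathbf Q_\pi\mathbf S$, its null space contains $n-k$ orthonormal vectors $\mathbf v_j$. Hence

$$\varepsilon^2\ge\sum_j\|\mathbf Q\mathbf v_j\|^2\ge(n-k)\lambda^2\ge n\lambda^2/4.$$

Small equal weights on two samples of opposite labels make $\tilde G$ negative, so $\tilde\alpha^*\ne0$ and $\tilde m\ge2$. Thus $\tilde mC\varepsilon/\lambda\ge C\sqrt n$, the diameter of $[0,C]^n$. In this range the first inequality of Theorem 2 holds without any appeal to the optimality of $\alpha^*$. This is why we record (5), which does not involve $\lambda$.

## 6. CONCLUSIONS

Both halves of the approximation theorem for SCMs follow from a bound on one slope, and the separate comparison of function values is unnecessary. The same bound gives sharp constants and an estimate for singular kernels. Like the analysis in [9], ours concerns one round of clustering and does not address the safety of the shrinking step.

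## APPENDIX

### A. PROOF OF THEOREM 1

Grouping terms by cluster gives $\tilde G(\alpha)=G_\pi(\mathbf S\alpha)$ and $\mathbf S(F)\subseteq F_\pi$. Every $\beta\in F_\pi$ has a preimage in $F$, namely $\alpha_i=\beta_c/|\pi_c|$ for $i\in\pi_c$. So the two objectives take the same set of values, and both claims follow. ∎

### B. PROOF OF THEOREM 2 (THE MAIN THEOREM)

Put $\mathbf d=\tilde\alpha^*-\alpha^*$, $g(t)=G(\alpha^*+t\mathbf d)$ and $\tilde g(t)=\tilde G(\alpha^*+t\mathbf d)$. Since $F$ is convex, on $[0,1]$ the function $g$ is least at $0$ and $\tilde g$ is least at $1$. Hence $g'(0)\ge0\ge\tilde g'(1)$.

The quadratic $g$ has $g''=\mathbf d^T\mathbf Q\mathbf d\ge\lambda\|\mathbf d\|^2$. Neither $g''=g'(1)-g'(0)$ nor $g(1)-g(0)=g'(1)-\frac12g''$ exceeds $g'(1)$. Therefore

$$\max\big\{\lambda\|\mathbf d\|^2,\ G(\tilde\alpha^*)-G(\alpha^*)\big\}\ \le\ g'(1)\ \le\ g'(1)-\tilde g'(1)\ =\ \mathbf d^T(\mathbf Q-\tilde{\mathbf Q})\tilde\alpha^*\ \le\ \varepsilon\|\mathbf d\|\|\tilde\alpha^*\|.\tag{7}$$

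The first bound follows from $\|\tilde\alpha^*\|\le\tilde mC$. For the second, $\mathbf d$ and $\tilde\alpha^*$ each have at most $m+\tilde m$ nonzero entries, all in $[-C,C]$, so

$$\|\mathbf d\|\|\tilde\alpha^*\|\le(m+\tilde m)C^2\le\tfrac12(m^2+\tilde m^2)C^2.$$

The last step holds because the constraint $\mathbf y^T\alpha=0$ rules out $m=1$ and $\tilde m=1$. ∎

### C. PROOF OF COROLLARY 1

Keep the notation of Appendix B. We have $\|\tilde\alpha^*\|\le\sqrt{\tilde m}\,C$, so (7) gives the first bound in (4). For the second, maximizing over $\|\mathbf d\|$ gives

$$g(1)-g(0)=g'(1)-\tfrac12g''\le\varepsilon\sqrt{\tilde m}\,C\|\mathbf d\|-\tfrac\lambda2\|\mathbf d\|^2\le\frac{\tilde mC^2\varepsilon^2}{2\lambda}.$$

Appendix B also shows that $g''$ and $g(1)-g(0)$ are at most $g'(1)\le(m+\tilde m)C^2\varepsilon$, and this needs only $g''\ge0$. Since $g''=\|\mathbf w(\tilde\alpha^*)-\mathbf w(\alpha^*)\|^2$, we obtain (5). ∎

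### D. PROOF OF THEOREM 3

We view $\tilde{\mathbf K}$ as a block-constant approximation of $\mathbf K$, as do Zhang and Kwok [10]. The map $\mathbf M\mapsto\mathbf{PMP}$ replaces the entries of each block $\pi_h\times\pi_l$ by their mean. It is therefore the orthogonal projection onto the block-constant matrices, and

$$\varepsilon^2=\|\mathbf K-\mathbf{PKP}\|^2+\|\mathbf{PKP}-\tilde{\mathbf K}\|^2.$$

The first term does not depend on the representatives. The mean of $\mathbf K$ on $\pi_h\times\pi_l$ is $\langle\mathbf m_h,\mathbf m_l\rangle$, so the centroids make the second term zero. This proves the theorem.

The first term equals $\|\mathbf K\|^2-\|\mathbf{PKP}\|^2$. Expanding $J$ gives $J=\operatorname{tr}\mathbf K-\sum_c|\pi_c|\|\mathbf m_c\|^2=\operatorname{tr}\mathbf K-\operatorname{tr}(\mathbf{PK})$. This proves (6). ∎

### E. PROOF OF THEOREM 4

Cao and Boley [1] also arrived at kernel $k$-means as the way to choose SVM representatives. Here we follow the standard proof of Fan's maximum principle [4] and keep track of equality.

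Let $\mathbf K$ have eigenvalues $\zeta_1\ge\dots\ge\zeta_n\ge0$ and orthonormal eigenvectors $\mathbf v_i$. The weights $s_i=\|\mathbf P\mathbf v_i\|^2$ lie in $[0,1]$ and sum to $k$. Moreover,

$$\operatorname{tr}(\mathbf{PK})=\sum_is_i\zeta_i,\qquad\|\mathbf{PKP}\|^2\le\|\mathbf{PK}\|^2=\sum_is_i\zeta_i^2.\tag{8}$$

For $p=1,2$,

$$\sum_{i\le k}\zeta_i^p-\sum_is_i\zeta_i^p=\sum_{i\le k}(1-s_i)(\zeta_i^p-\zeta_k^p)+\sum_{i>k}s_i(\zeta_k^p-\zeta_i^p)\ge0.$$

For either $p$, equality holds exactly when

$$\mathbf P\mathbf v_i=\mathbf v_i\ \text{ whenever }\zeta_i>\zeta_k,\qquad\mathbf P\mathbf v_i=0\ \text{ whenever }\zeta_i<\zeta_k.\tag{9}$$

The projection onto the span of $\mathbf v_1,\dots,\mathbf v_k$ satisfies (9). For any $\mathbf P$ satisfying (9), the matrix

$$\mathbf P(\mathbf K-\zeta_k\mathbf I)=\sum_{\zeta_i>\zeta_k}(\zeta_i-\zeta_k)\mathbf v_i\mathbf v_i^T$$

is symmetric. Hence $\mathbf{PK}=\mathbf{KP}=\mathbf{PKP}$, and the inequality in (8) is an equality. So $\operatorname{tr}(\mathbf{PK})$ and $\|\mathbf{PKP}\|^2$ are both maximized exactly by the projections satisfying (9). ∎
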